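# Worst-case strength of cutset inequalities: network-independent gap bounds for multi-module capacitated network design problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cutset inequalities are among the most effective cutting planes for the multi-module capacitated network design (MMND) problem. In this paper, we bound the integrality gap that remains after they are added. We consider single-commodity undirected instances with integer demands, direction-independent flow costs, and no pre-installed capacities. If $C_1$ is the largest module size, the gap is $O(\log^2(2C_1))$, regardless of the network, the nonnegative costs, and the numbers of sources, sinks, and modules. When costs are proportional to edge lengths, it is $O(\log(2C_1))$. This order is tight even if all valid inequalities of all cutset polyhedra are added. Without flow costs, $C_1$ can be replaced by the ratio of the largest to the smallest module size. Solutions attaining these bounds can be found in polynomial time. In contrast, with directed arcs or pre-installed capacities the gap can be at least $C_1^{1/3}/6$. The main tool is a flow-cut theorem whose loss does not depend on the size of the network.

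**Keywords.** Network design; Cutting planes; Cutset inequalities; Cutset polyhedron; Integrality gap; Multi-module capacitated network design

## 1 Introduction

Capacity in telecommunication, transportation, and power networks is purchased in modules of a few standard sizes. A planner chooses the modules to install on each link and routes flow from the sources to the sinks, at minimum total cost. This is the *multi-module capacitated network design* (MMND) problem. The network may be very large, whereas the list of module sizes is fixed by the available technology.

Let $G=(V,E)$ be a connected undirected graph, and represent each edge $e$ by two antiparallel arcs $e^+$ and $e^-$. Each node has an integer demand $d_v$, which is negative at the sources, and $\sum_v d_v=0$. The module sizes are positive integers $C_1>\dots>C_M$. A module of type $t$ on edge $e$ costs $f_t^e$, and a unit of flow on $e$ costs $h_e$ in either direction. All costs are nonnegative rationals. With pre-installed capacities $g^e$, the undirected MMND is

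$$\min \sum_{e\in E}\Big(h_e(x_{e^+}+x_{e^-})+\sum_{t=1}^M f_t^ey_t^e\Big)\tag{1}$$

$$\sum_{a\text{ enters }v}x_a-\sum_{a\text{ leaves }v}x_a=d_v,\quad v\in V\tag{2}$$

$$x_{e^+}+x_{e^-}\le\sum_{t=1}^M C_ty_t^e+g^e,\quad e\in E\tag{3}$$

$$(x,y)\in\mathbb R_+^{2|E|}\times\mathbb Z_+^{M|E|}.\tag{4}$$

In the bidirected MMND, the left-hand side of (3) is $\max\{x_{e^+},x_{e^-}\}$. In the directed MMND, each arc has its own modules and its own capacity constraint. **We assume $g=0$ except in Theorem 6(b).** We call the costs *proportional* if $h_e=\ell_eh$ and $f_t^e=\ell_ef_t$ for some edge lengths $\ell_e\ge0$.

The linear programming (LP) relaxation of (1)–(4) can be off by a factor of $C_1$, even on a single edge. It is usually strengthened with inequalities derived from cuts of the network. Magnanti and Mirchandani [20], Bienstock and Günlük [4], and Chopra et al. [9] developed such inequalities for up to three divisible modules. Atamtürk [1] and Raack et al. [23] treated arbitrary modules; see also the survey [2]. Luo and Kianfar [19] unified these families as the $n$-step cutset inequalities, which closed on average 75–80% of the integrality gap on their directed test instances. These studies provide facets and computational evidence, but they do not bound the remaining gap on general instances.

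Worst-case bounds have mainly come from the study of approximation algorithms. For one module of unlimited size and no flow costs, Goemans and Williamson [14] showed that the cut relaxation has gap at most 2. For proportional costs, tree embeddings give an $O(\log|V|)$-approximation [3, 10]. With a single source or a single sink, the known ratios are constant for proportional costs [16, 25] and logarithmic in the number of terminals for arbitrary costs [8, 22]. The LP bounds in [8, 25] use a separate flow for each terminal, and this has no direct counterpart when any source may serve any sink. The problem with prescribed source–sink pairs is studied in [12], and cut relaxations of survivable design with hard capacities are studied in [6, 7]. Table 1 summarizes the closest results.

Table 1: Worst-case bounds for undirected networks without pre-installed capacities

| Reference | Terminals | Costs | Bound relative to | Bound |
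|---|---|---|---|---|
| [14] | any sources and sinks | one unlimited module, no flow costs | cut relaxation | $2$ |
| [3, 10] | prescribed pairs | proportional | optimum | $O(\log\lvert V\rvert)$ |
| [25] | one sink | proportional | disaggregated LP | $O(1)$ |
| [8, 22] | one sink, $k$ sources | arbitrary | disaggregated LP | $O(\log k)$ |
| This paper | any sources and sinks | proportional | cutset inequalities | $\Theta(\log(2\kappa))$ |
| This paper | any sources and sinks | arbitrary | cutset inequalities | $O(\log^2(2\kappa))$ |

Here and throughout, $\kappa:=C_1/C_M$ if all flow costs are zero, and $\kappa:=C_1$ otherwise.

This leaves a basic question. An inequality that sees only one cut might lose its effect as the network grows. We show that in undirected networks it does not. Our contributions in this paper are as follows:

- We show that a simple family of 1-step cutset inequalities reduces the gap of the undirected MMND to $O(\log^2(2\kappa))$, and to $O(\log(2\kappa))$ for proportional costs. The implied constants are absolute. To our knowledge, no bound polylogarithmic in the module sizes and independent of the network was known for this formulation.
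- We show that all cutset inequalities together, including the $n$-step inequalities for every $n$, at most double the lower bound given by this family. With all of them, the gap can still be $\Omega(\log\kappa)$. This determines the worst-case order for proportional costs. For arbitrary costs, one logarithmic factor remains open.
- We prove a flow-cut theorem for cut requirements truncated at a level $s$. Its loss is $O(\log(2s))$ for any number of sources and sinks.
- We give a polynomial-time cutting plane algorithm that attains the upper bounds, although separation of cutset inequalities is NP-hard in general [1].
- We extend the gap bounds to the bidirected MMND. We also show that directed arcs or pre-installed capacities can each make the gap polynomial in $\kappa$.

The rest of this paper is organized as follows. Section 2 reviews the necessary background. Section 3 compares the 1-step inequalities with the full cutset closure. Section 4 proves the flow-cut theorem, and Section 5 derives the upper bounds and the algorithm. Section 6 gives the lower bound, and Section 7 treats the other variants of MMND. We conclude in Section 8.

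## 2 Necessary background

### 2.1 Cutset inequalities

For $U\subseteq V$, let $d(U):=\sum_{v\in U}d_v$, and let $\delta(U)$ be the set of edges with exactly one end in $U$. For $e\in\delta(U)$, let $x_e^U$ be the flow on the arc of $e$ that enters $U$. The *cutset polyhedron* $P_U$ is the convex hull of the vectors $(x,y)$, indexed by $\delta(U)$, that satisfy (3) and (4) on these edges and send a net flow of $d(U)$ into $U$. The cutset inequalities of [1, 4, 9, 19, 20, 23] are valid inequalities for this polyhedron or its directed and bidirected versions.

The *cutset closure* is the set of points of the LP relaxation whose restriction to $\delta(U)$ lies in $P_U$ for every $U$.

Our upper bounds use only the inequalities

$$\sum_{e\in S}\sum_{t=1}^M\min\{C_t,d(U)\}\,y_t^e+\sum_{e\in\delta(U)\setminus S}x_e^U\ \ge\ d(U),\qquad d(U)>0,\ S\subseteq\delta(U).\tag{5}$$

They are valid for $P_U$. If a module of size at least $d(U)$ is installed on $S$, its term suffices, and otherwise (5) follows from (3). For $d(U)\ge C_1$ they are implied by the LP relaxation. For $d(U)<C_1$ they are the 1-step flow cutset inequalities of [1, 19, 23] with parameter $\alpha=C_1$. Their uncapacitated form goes back to Van Roy and Wolsey [26]. For a fixed $U$, they are together equivalent to

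$$\sum_{e\in\delta(U)}\min\Big\{x_e^U,\ \sum_{t=1}^M\min\{C_t,d(U)\}\,y_t^e\Big\}\ \ge\ d(U).\tag{6}$$

In the directed MMND, (5) and (6) range over the arcs entering $U$.

Let $Z_1$ be the optimal value of the LP relaxation with (5) added, $Z_{\rm cut}$ the optimal value over the cutset closure, and $Z^*$ the optimal value of MMND. Then $Z_1\le Z_{\rm cut}\le Z^*$.

### 2.2 Flows and forests

Fix an orientation of the edges. A *signed flow* is a vector $\xi\in\mathbb R^E$, and its *demand vector* lists the net inflows of the nodes. For weights $w\in\mathbb R_+^E$ and a vector $b$ with $b(V)=0$, let $\|b\|_w$ be the minimum of $\sum_ew_e|\xi_e|$ over signed flows with demand vector $b$. This quantity satisfies the triangle inequality.

For $z\in\mathbb R_+^E$, we write $z(A,B)$ for the total of $z$ on the edges between disjoint node sets $A$ and $B$. We write $e\subset A$ if both ends of $e$ are in $A$. We use the following results, of which the first three are standard [24].

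- **(F1)** $\|b\|_w=\max\{\sum_vb_v\phi_v:\ |\phi_u-\phi_v|\le w_{uv}\text{ for }uv\in E\}$.
- **(F2)** If $b\in s\mathbb Z^V$, then $\|b\|_w$ is attained by a flow in $s\mathbb Z^E$.
- **(F3)** If $z(\delta(U))\ge|b(U)|$ for all $U$, then some flow with $|\xi|\le z$ has demand vector $b$. In particular, $\|b\|_w\le w\cdot z$.
- **(F4)** ([14]) If $z(\delta(U))\ge1$ whenever $b(U)\ne0$, then there is a forest of weight at most $2w\cdot z$ in which every component has total demand zero. A polynomial-time primal-dual algorithm finds it, together with a packing of such cuts that certifies the bound.

## 3 1-step inequalities and the cutset closure

In this section, we show that (5) captures the entire cutset closure up to a factor of two.

**Theorem 1** *Consider the undirected or directed MMND with $g=0$. If a point $(x,y)$ of the LP relaxation satisfies (5), then $(x,2y)$ is in the cutset closure. Hence $Z_{\rm cut}\le2Z_1$.*

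*Proof.* Fix $U$. Replacing $U$ by its complement if necessary, assume $D:=d(U)\ge0$. A nonempty rational mixed integer hull has the same recession cone as its LP relaxation [21]. Thus the recession cone of $P_U$ consists of the nonnegative vectors that satisfy (3) and have zero net flow into $U$. This settles the case $D=0$.

Let $D>0$. By (6), there are numbers $a_t^e\ge0$ with

$$a_t^e\le\min\{C_t,D\}y_t^e,\qquad\sum_ta_t^e\le x_e^U,\qquad\sum_{e,t}a_t^e=D.$$

For each $(e,t)$, take the point of $P_U$ that sends $D$ units into $U$ along $e$ and installs $\lceil D/C_t\rceil$ modules of type $t$ there. Let $(x',y')$ be the convex combination of these points with weights $a_t^e/D$. Then

$$y_t'^e\le a_t^e/C_t+a_t^e/D\le a_t^e/C_t+y_t^e.$$

On $\delta(U)$, the vector $(x-x',\,2y-y')$ is therefore nonnegative and has zero net flow. Its flow on $e$ is at most $\sum_t(C_ty_t^e-a_t^e)\le\sum_tC_t(2y_t^e-y_t'^e)$. So it lies in the recession cone, and the restriction of $(x,2y)$ lies in $P_U$. □

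## 4 A flow-cut theorem for truncated requirements

The max-flow min-cut theorem (F3) requires each cut to have capacity for its whole demand. In this section, we require capacity only up to a level $s$, and in exchange we charge each edge only for its first $s$ units of flow.

**Theorem 2** *Let $G$ be connected, $w,z\in\mathbb R_+^E$, $s\ge1$, and $d\in\mathbb Z^V$ with $d(V)=0$. Suppose that*

$$z(\delta(U))\ge\min\{|d(U)|,s\}\quad\text{for all }U\subseteq V.\tag{7}$$

*Then there is a signed flow $\xi$ with demand vector $d$ such that*

$$\sum_{e\in E}w_e\min\{|\xi_e|,s\}\le O(\log(2s))\;w\cdot z.$$

The left-hand side is known as the rent-or-buy cost of $\xi$. Routing on a random tree [3, 10] proves the theorem with $\log|V|$ in place of $\log(2s)$. The obstacle to removing $|V|$ is cancellation. A region may contain large supplies and demands that nearly cancel, and then act as a small terminal inside a larger region. Such regions can be nested to any depth.

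Our proof contracts innermost regions one at a time, and pays for each from the resulting decrease of $w\cdot z$. No flow is routed during this process, because the same edge could then be charged at every depth. Instead, we bound the routing cost once at the end, by duality.

### 4.1 Thin sets and thick sets

We may assume $s\ge8$, by multiplying $z$ and $s$ by 8. We may contract the edges of weight zero. We may also replace each weight by the distance between the ends of its edge, since flow can be rerouted along shortest paths and $\min\{\cdot,s\}$ is subadditive.

In this subsection, therefore, $w$ is a metric on the nodes of a multigraph, $w_e$ is the distance between the ends of $e$, and (7) holds. We use (7) in two ways:

$$z(\delta(U))<s\ \Rightarrow\ |d(U)|\le z(\delta(U)),\qquad\qquad d(U)\ne0\ \Rightarrow\ z(\delta(U))\ge1.\tag{8}$$

Define

$$\Lambda:=\lceil2\ln(4s)\rceil,\qquad Q:=\frac{s}{100\Lambda},\qquad q:=\frac Q{20}.$$

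**Definition 1** *For a node set $A$, $u\in A$, and $r\ge0$, let $B_A(u,r):=\{v\in A:w(u,v)\le r\}$ and*

$$\operatorname{vol}_A(u,r):=\sum_{e\text{ with an end in }B_A(u,r)}z_e\min\{w_e,r\}.$$

*The sum includes edges that leave $A$. The set $A$ is **thin** if $\operatorname{vol}_A(u,r)<Qr$ for all $u\in A$ and $r>0$. Otherwise it is **thick**.*

Subsets of thin sets are thin. A singleton $\{u\}$ is thick exactly when $z(\delta(u))\ge Q$.

The first lemma is a form of region growing [11, 18]. The allowance of $1/2$ in part (b) is harmless because demands are integers, and it keeps the loss independent of $|V|$.

**Lemma 1** *Let $r:A\to(0,\infty)$ satisfy $|r(u)-r(v)|\le w(u,v)$ and $\operatorname{vol}_A(u,r(u))\le s\,r(u)$ for all $u,v\in A$. Then there are a partition of $A$ and a set $I$ of edges inside $A$ such that*

*(a) every part is contained in some $B_A(u,r(u))$;*

*(b) for every part $P$, the edges between $P$ and $A\setminus P$ that are not in $I$ have total capacity less than $1/2$;*

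*(c) $\sum_{uv\in I}z_{uv}\min\{r(u),r(v)\}\le2\Lambda\sum_{e\subset A}z_e\min\{w_e,\max r\}$.*

*Proof.* See Appendix. □

**Lemma 2** *If $W$ is thin, then $|d(W)|\le4z(\delta(W))$.*

*Proof.* See Appendix. □

The next lemma treats an innermost thick region. The number $\Delta$ will be the amount saved by contracting the region.

**Lemma 3** *Let $U$ be inclusion-minimal among the thick sets with $z(\delta(U))<q$. For $v\in U$, let $\beta(v)$ be the capacity of the edges from $v$ to nodes outside $U$. There are a nonempty set $H\subseteq U$ of hubs, a number $R\ge0$, and a vector $\pi\in\mathbb R_+^U$ such that, with*

$$\eta(v):=\min_{p\in H}w(v,p),\qquad\Delta:=\sum_{e\subset U}z_ew_e-\sum_{v\in U}\beta(v)\eta(v),$$

*the following hold:*

*(a) $qR\le\Delta$, and $\beta(W)\le z(W,U\setminus W)$ for every $W\subseteq\{v\in U:\eta(v)>R\}$;*

*(b) a minimum spanning tree of $H$ in the metric $w$ has length at most $4\Delta/q$;*

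*(c) $\sum_{v}\pi(v)\eta(v)\le60\Lambda\Delta$, and $|d(W)|\le8\big(z(\delta(W))+\pi(W)\big)$ for every $W\subseteq U\setminus H$.*

*Proof.* For $u\in U$, let $\rho(u):=\inf\{r>0:\operatorname{vol}_U(u,r)\ge Qr\}$. If $\rho(u)$ is finite, then $B_U(u,\rho(u))$ is thick and $\operatorname{vol}_U(u,\rho(u))\ge Q\rho(u)$. This follows from right-continuity when $\rho(u)>0$, and from $z(\delta(u))\ge Q$ when $\rho(u)=0$. Let $R$ be the largest finite value of $\rho$.

Scan the nodes with finite $\rho$ in nondecreasing order of $\rho$. Make $u$ a hub if its distance from every earlier hub exceeds $2\rho(u)$. The balls $B_U(p,\rho(p))$, $p\in H$, are then disjoint, and

$$\eta(u)\le2\rho(u),\quad u\in U.\tag{9}$$

Let $S_\tau:=\{v\in U:\eta(v)\le\tau\}$, and let $N$ be the sum of $z_e\min\{w_e,3R\}$ over the edges $e\subset U$ with an end in $S_{3R}$. Every ball $B_U(u,\rho(u))$ of finite radius lies in $S_{3R}$. The edges of $\delta(U)$ contribute at most $q\rho(u)$ to its volume, so the edges inside $U$ contribute at least $19q\rho(u)$. An edge meets at most two hub balls. Hence

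$$19qR\le N,\qquad19q\sum_{p\in H}\rho(p)\le2N.\tag{10}$$

(a) Let $W\subseteq U\setminus S_R$ be nonempty. The set $U\setminus W$ contains a hub ball, so it is thick. By minimality,

$$z(W,U\setminus W)+\beta(U)-\beta(W)=z(\delta(U\setminus W))\ge q>\beta(U).$$

This proves the second assertion.

Apply it to $W=U\setminus S_\tau$ and integrate over $\tau\ge6R$. The integral of $\beta(U\setminus S_\tau)$ is at least $\sum_v\beta(v)\eta(v)-6qR$. An edge $e\subset U$ crosses these cuts on an interval of length at most $w_e$. If it has an end in $S_{3R}$, the length is at most $w_e-\min\{w_e,3R\}$. Thus the integral of $z(S_\tau,U\setminus S_\tau)$ is at most $\sum_{e\subset U}z_ew_e-N$. With (10), this gives

$$\Delta\ge N-6qR\ge N/2\ge qR.\tag{11}$$

(b) For $\tau\ge0$, join two hubs if their distance is at most $2\tau$, and let $m(\tau)$ be the number of components. The minimum spanning tree has length $T=2\int_0^\infty(m(\tau)-1)\,d\tau$. The *moat* of a component is the set of nodes of $U$ within distance $\tau$ of it. The moats partition $S_\tau$. Let $m_0(\tau)$ be the number of hubs with $\rho(p)>\tau$. At least $m(\tau)-m_0(\tau)$ moats are thick.

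A thick moat $K\ne U$ has $z(K,U\setminus K)\ge q-\beta(K)$ by minimality. Since $\beta(U)<q$,

$$\sum_{\text{moats }K}z(K,U\setminus K)\ \ge\ \beta(U\setminus S_\tau)+q\big(m(\tau)-1-m_0(\tau)\big).\tag{12}$$

This also holds if a moat equals $U$, because the right-hand side is then at most zero.

For an edge $uv\subset U$, the ends enter moats at $\tau=\eta(u)$ and $\tau=\eta(v)$. They are in the same moat once $\tau\ge(\eta(u)+\eta(v)+w_{uv})/2$. So the edge contributes at most $z_{uv}w_{uv}$ to the integral of the left-hand side of (12). Integration gives $\Delta\ge qT/2-q\sum_p\rho(p)$. By (10) and (11), $q\sum_p\rho(p)\le\Delta$, and (b) follows.

(c) By (9), $\rho=\infty$ outside $S_{2R}$, so $U\setminus S_{2R}$ is thin. If $R=0$, take $\pi=0$ and apply Lemma 2.

Let $R>0$. By averaging, choose $\tau\in[2R,3R]$ such that the set $I'$ of edges between $S_\tau$ and $U\setminus S_\tau$ has capacity at most $N/R$. Apply Lemma 1 to $A:=S_\tau\setminus H$ with $r:=\eta/6$. Its hypotheses hold by (9).

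Each resulting part $P$ is thin. To see this, let $P\subseteq B_A(u,r(u))$ and $v\in P$. Then $\eta(v)\ge5r(u)$, so $\rho(v)>2r(u)$. Hence $\operatorname{vol}_P(v,r')<Qr'$ for $0<r'\le2r(u)$. For $r'\ge2r(u)$ we have $B_P(v,r')=P$, so $\operatorname{vol}_P(v,r')/r'$ is nonincreasing.

Define $\pi$ by placing $2z_e$, for each $e\in I\cup I'$, at an end of $e$ with the smaller value of $\eta$. By Lemma 1(c) and (11),

$$\sum_v\pi(v)\eta(v)\le2(12\Lambda N+3N)\le60\Lambda\Delta.$$

Now split $W\subseteq U\setminus H$ into the thin pieces $W\setminus S_\tau$ and $W\cap P$. Call an edge on the boundary of a piece *counted* if it is in $\delta(W)$, or if it is in $I\cup I'$ and has both ends in $W$. Summed over all pieces, the counted capacity is at most $z(\delta(W))+\pi(W)$. The other boundary edges of any one piece have capacity less than $1/2$. By (8), a piece with nonzero demand therefore has boundary capacity at most twice its counted capacity. Applying Lemma 2 to these pieces proves (c). □

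### 4.2 Proof of Theorem 2

**Contraction.** Start with $F:=\emptyset$. Let $w_F$ denote the original edge weights with the weights on $F$ set to zero. Each current node has a representative in $V$, initially itself. We maintain that the $w_F$-distance between two representatives is at most the current distance between their nodes.

While the current node set is thick, choose $U$ as in Lemma 3. Such a set exists because the whole node set has an empty cut. Also $|U|\ge2$, because $q<Q$. Perform the following operations.

1. Add edges to $F$ so that the representatives of the hubs are at $w_F$-distance zero from each other. By Lemma 3(b), edges of total weight at most $4\Delta/q$ suffice.
2. Contract $U$ to one node with demand $d(U)$, and give it the representative of any hub. Delete the edges inside $U$ and keep all others.
3. Let the distance from $v$ to the new node be $w(v,H):=\min_{p\in H}w(v,p)$. Replace $w(v,v')$ by $\min\{w(v,v'),\,w(v,H)+w(v',H)\}$ for the other nodes.

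The result is again a metric, and both (7) and the invariant are preserved. An edge leaving $U$ from $v$ gets longer by at most $\eta(v)$, and no other edge gets longer. Hence $\sum_ez_ew_e$ decreases by at least $\Delta$.

Write $\Delta_U,R_U,\pi_U,\eta_U$ for the data of the step that contracts $U$. From now on, $w\cdot z$ refers to the original instance. When the process ends,

$$\sum_U\Delta_U\le w\cdot z,\qquad s\,w(F)\le8000\Lambda\;w\cdot z.\tag{13}$$

A flow attaining $\|d\|_{w_F}$ has rent-or-buy cost at most $s\,w(F)+\|d\|_{w_F}$. It remains to bound $\|d\|_{w_F}$.

**Level sets.** The contractions define a rooted tree whose members we identify with subsets of $V$. The leaves are the original nodes. The children of a contracted set are the nodes merged in its step. The root is $V$, and its children are the nodes of the final, thin instance. Every non-leaf $U$ has $z(\delta(U))<q$, and hence $|d(U)|<q$. For the root we set $\pi=0$ and take no hubs. The demand bound of Lemma 3(c) then holds for it by Lemma 2.

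Let $\phi$ be an optimal potential in (F1) for $w_F$. For a non-root member $X$ of the tree, let $\phi(X)$ be the potential of its representative. If $X$ is a child of a contracted set $U$, then

$$|\phi(X)-\phi(U)|\le\eta_U(X).\tag{14}$$

Fix $\theta\in\mathbb R$. The *side* of a non-root member $X$ is 1 if $\phi(X)>\theta$ and 0 otherwise. The root has side 0. Let $W_X$ be the set of original nodes in $X$ whose side differs from that of $X$. Thus $W_{\rm root}=\{v:\phi_v>\theta\}$. An edge is *crossing* if its two original ends have different sides.

For a non-leaf $U$, let $O_U$ be the set of children whose side differs from that of $U$. By (14), it contains no hub. Let $\lambda_U$ be the sum of

- the capacity of the crossing edges that join different children of $U$;
- $\pi_U(O_U)$; and
- $q$, if $U$ is not the root and $|\theta-\phi(U)|\le R_U$.

Let $L(X)$ be the sum of $\lambda_U$ over the non-leaves in the subtree of $X$. Each edge joins different children of exactly one member of the tree. So (13), (14), and Lemma 3 give

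$$\int_{\mathbb R}L({\rm root})\,d\theta\le w\cdot z+\sum_U(60\Lambda+2)\Delta_U\le63\Lambda\;w\cdot z.\tag{15}$$

**Claim 1.** *Let $\operatorname{out}(X)$ be the capacity of the edges of $\delta(X)$ with an end in $W_X$. Then $\operatorname{out}(X)\le L(X)$.*

This is trivial for the leaves and the root. Let $U$ be a contracted set, and assume the claim for its children. Write $\operatorname{out}(X)=\operatorname{out}'(X)+\operatorname{out}''(X)$ for each child, where the first term counts edges inside $U$ and the second counts edges leaving $U$.

An edge between children $X,X'$ of different sides is crossing, or has an end in $W_X\cup W_{X'}$. If $|\theta-\phi(U)|>R_U$, then by (14) Lemma 3(a) applies to $O_U$, and bounds $\beta(O_U)$ by the capacity of these edges. Otherwise, $\beta(O_U)<q\le\lambda_U$. In both cases,

$$\beta(O_U)\le\lambda_U+\sum_X\operatorname{out}'(X).$$

An edge counted in $\operatorname{out}(U)$ leaves from a child in $O_U$ or is counted in some $\operatorname{out}''(X)$. Thus $\operatorname{out}(U)\le\lambda_U+\sum_X\operatorname{out}(X)\le L(U)$, which proves Claim 1.

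The edges of $\delta(W_X)$ inside $X$ are crossing, so $z(\delta(W_X))\le2L(X)$. Call $X$ *big* if $L(X)\ge s/2$. By (8),

$$|d(W_X)|\le2L(X)\quad\text{if $X$ is not big.}\tag{16}$$

**Claim 2.** *If $U$ is big, then $|d(W_U)|\le28\,(L(U)-s/4)$.*

We use induction up the tree. Let $Y$ be a lowest member of the subtree of $U$ with $L(Y)>L(U)-s/4$. It is not a leaf. Each edge of $\delta(W_U\setminus Y)$ is in $\delta(U)\cup\delta(Y)$, or is a crossing edge counted in $L(U)-L(Y)$. So this cut has capacity less than $s/4+2q$. Moreover, $W_U\cap Y$ is either $W_Y$ or $Y\setminus W_Y$. By (8),

$$|d(W_U)|\le s+|d(W_Y)|.$$

For each child $X$ of $Y$, the set $W_Y\cap X$ is $X\setminus W_X$ if $X\in O_Y$, and $W_X$ otherwise. Hence

$$|d(W_Y)|\le|d(O_Y)|+\sum_X|d(W_X)|.$$

Suppose $Y$ has $m$ big children, and let $L_0$ be $L(U)$ minus the sum of their values $L(X)$. Let $O'$ consist of the members of $O_Y$ that are not big. Big children are not leaves, so $|d(O_Y)|\le mq+|d(O')|$.

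The edges of $\delta(O')$ that leave $Y$ or meet a big child have capacity at most $(m+1)q$. Every other edge of $\delta(O')$ joins two children of different sides that are not big. It is crossing, or is counted in $\operatorname{out}(X)$ for one of these children. By Claim 1,

$$z(\delta(O'))+\pi_Y(O')\le(m+1)q+L_0.$$

Now apply Lemma 3(c) to $O'$, (16) to the children that are not big, and the induction hypothesis to the big children. Since $9q\le s$, we obtain

$$|d(W_U)|\le(m+2)s+10L_0+28\big(L(U)-L_0-ms/4\big).$$

It suffices to check that $(m+2)s\le18L_0+7(m-1)s$.

- If $m=0$, this holds because $L_0=L(U)\ge s/2$.
- If $m=1$, it holds because $L_0\ge s/4$ by the choice of $Y$.
- If $m\ge2$, it holds because $m+2\le7(m-1)$.

This proves Claim 2.

By (16) and Claim 2, $|d(\{\phi>\theta\})|\le28L({\rm root})$ for every $\theta$. Since $d(V)=0$, (15) gives

$$\|d\|_{w_F}=\sum_vd_v\phi_v=\int_{\mathbb R}d(\{\phi>\theta\})\,d\theta\le1764\Lambda\;w\cdot z.$$

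Together with (13), this completes the proof. □

## 5 Upper bounds on the integrality gap

### 5.1 The bounds

We are now ready to prove the main result. We apply Theorem 2 at a sequence of levels, each with its own edge weights, and combine the resulting flows. For proportional costs we use only a sparse subsequence of levels, in the spirit of the single-sink construction of Goel and Post [13].

**Theorem 3** *Consider the undirected MMND (1)–(4) with integer demands and $g=0$.*

*(a) For arbitrary nonnegative costs, $Z^*\le O(\log^2(2\kappa))\,Z_1$.*

*(b) For proportional costs, $Z^*\le O(\log(2\kappa))\,Z_1$.*

*Proof.* Let $(x,y)$ be a point of the LP relaxation that satisfies (5) and has cost $Z$. Put $\bar x_e:=x_{e^+}+x_{e^-}$. For $s>0$, define

$$z_e^s:=\min\Big\{\bar x_e,\sum_t\min\{C_t,s\}y_t^e\Big\},\qquad w_e^s:=h_e+\min_t\frac{f_t^e}{\min\{C_t,s\}}.$$

Then $w^s\cdot z^s\le Z$. As $s$ grows, $z^s$ and $sw^s$ are nondecreasing, while $z^s/s$ and $w^s$ are nonincreasing. Also $w^s$ is constant for $s\ge C_1$. By (6), $z^s(\delta(U))\ge s$ at $s=|d(U)|>0$. The monotonicity properties then give, for $b=d$ and every $s>0$,

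$$z^s(\delta(U))\ge\min\{|b(U)|,s\},\quad U\subseteq V.\tag{17}$$

Since $\lceil s/C_t\rceil\le2s/\min\{C_t,s\}$, up to $s$ units can be carried on $e$ at cost at most $2sw_e^s$, including the modules. By (F2),

$$\text{every demand vector }b'\in s\mathbb Z^V\text{ can be served at cost at most }2\|b'\|_{w^s}.\tag{18}$$

Solutions for different demand vectors can be added. To *truncate* a flow at level $s$ means to round each entry toward zero to a multiple of $s$.

**Choice of a unit.** If some flow cost is positive, let $\nu:=1$ and $b:=d$. Otherwise let $\nu:=C_M$, and first aggregate demand along a forest, an idea used for a single sink in [17].

Specifically, (5) with $S=\delta(U)$ gives $\sum_{e\in\delta(U)}\sum_ty_t^e\ge1$ whenever $d(U)\ne0$. By (F4), there is a forest that supports a flow with demand vector $d$, and on which one cheapest module per edge costs at most $2Z$ in total. Truncate this flow at level $\nu$, and let $b$ be the demand vector of the truncated flow. These modules carry the remainder $\xi'$, and so serve $d-b$.

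Add $|\xi'|$ to $\bar x$, and add these modules to $y$. For $s\ge\nu$, this raises $z^s$ by at least $|\xi'|$, so (17) holds for $b$. The cost at most triples, and we continue to denote it by $Z$.

In both cases $b\in\nu\mathbb Z^V$, (17) holds for $s\ge\nu$, and $\kappa=C_1/\nu$. It remains to serve $b$.

**Combining levels.** Let $J:=\lceil\log_2\kappa\rceil$, and consider levels $\nu=s_0<\dots<s_m=2^J\nu$, each of the form $2^j\nu$. Apply Theorem 2 in units of $\nu$. For each $i$, it gives a flow $\xi^i$ with demand vector $b$ and

$$\Phi_i:=\sum_ew_e^{s_i}\min\{|\xi_e^i|,s_i\}\le O(\log(2\kappa))\;w^{s_i}\cdot z^{s_i}.\tag{19}$$

Truncate $\xi^i$ at level $s_i$, and let $b^i$ be the resulting demand vector. Then $b^i\in s_i\mathbb Z^V$ and $\|b-b^i\|_{w^{s_i}}\le\Phi_i$. Write

$$b=(b-b^0)+\sum_{i<m}(b^i-b^{i+1})+b^m.$$

By (18), the first term can be served at cost $2\Phi_0$. For sufficiently large $s$, (17) and (F3) give $\|b\|_{w^s}\le Z$, and $w^s=w^{s_m}$. So the last term can be served at cost $2(\Phi_m+Z)$.

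We claim that $b^i-b^{i+1}$ can be served at cost at most $18(\Phi_i+\Phi_{i+1})$ if

$$w^{s_i}\le4w^{s_{i+1}}\qquad\text{or}\qquad s_{i+1}w^{s_{i+1}}\le4s_iw^{s_i}.\tag{20}$$

In the first case, (18) at level $s_i$ gives cost at most $2(\Phi_i+4\Phi_{i+1})$.

In the second case, the truncation of $\xi^i$ is supported on edges whose values $s_iw_e^{s_i}$ sum to at most $\Phi_i$. Their values $s_{i+1}w_e^{s_{i+1}}$ therefore sum to at most $4\Phi_i$. Truncate this flow again at level $s_{i+1}$, obtaining a demand vector $b'$. The removed flow serves $b^i-b'$ at cost at most $8\Phi_i$. Furthermore,

$$\|b'-b^{i+1}\|_{w^{s_{i+1}}}\le4\Phi_i+\Phi_i+\Phi_{i+1}.$$

Applying (18) at level $s_{i+1}$ proves the claim.

Thus, if (20) holds for every $i<m$, then (19) gives a solution of cost

$$O(Z)+O(\log(2\kappa))\sum_{i=0}^mw^{s_i}\cdot z^{s_i}.\tag{21}$$

(a) Take $s_i=2^i\nu$. Then $w^{s_i}\le2w^{s_{i+1}}$, and the sum in (21) is at most $(J+1)Z$.

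(b) Here $w_e^s=\ell_e\omega(s)$, where $\omega(s):=h+\min_tf_t/\min\{C_t,s\}$. We may assume $\omega>0$, since otherwise $Z^*=0$. Given $s_i<2^J\nu$, let $s_{i+1}$ be the least $s=2^j\nu\in(s_i,2^J\nu]$ such that

$$\omega(s)\le\omega(s_i)/2\qquad\text{and}\qquad s\,\omega(s)\ge2s_i\omega(s_i).\tag{22}$$

If there is none, let $s_{i+1}:=2^J\nu$. In either case, $s_{i+1}/2$ violates one of the inequalities in (22). Doubling $s$ changes each of $\omega(s)$ and $s\omega(s)$ by a factor of at most two, so (20) holds.

For $i\le m-2$, the level $s_{i+1}$ satisfies (22), and hence $h\le\omega(s_i)/2$. Therefore $\omega(s_i)\min\{C_t,s_i\}\le2f_t$ for every $t$. For a fixed $t$, these numbers at least double from one index to the next among the levels $s_i\le C_t$. They at least halve among the levels $s_i>C_t$. Their sum over $i\le m-2$ is thus at most $8f_t$, and

$$\sum_{i\le m-2}w^{s_i}\cdot z^{s_i}\le8\sum_{e,t}\ell_ef_ty_t^e\le8Z.$$

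The remaining terms in (21) add at most $2Z$. This completes the proof. □

**Special cases.** Without flow costs, the gap is bounded by an absolute constant for a single module of any size. More generally, it is bounded for any collection of modules with a bounded ratio $C_1/C_M$.

**Remark 1** *We have not optimized the constants. Theorem 3 describes how the gap grows, and is not a numerical prediction for particular instances.*

### 5.2 Separation and cutting plane algorithm

Exact separation of (5) is not needed to attain these bounds. Following Carr et al. [6], we either round the current point or find an inequality that cuts it off.

**Theorem 4** *Under the assumptions of Theorem 3, a solution satisfying the respective bound can be found in polynomial time.*

*Proof.* Let $\gamma$ be the factor obtained in the proof of Theorem 3. Given a rational point of the LP relaxation with cost $Z$, we show how to find either a violated inequality (5) or a solution of cost at most $\gamma Z$.

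The minimality of $U$ in Lemma 3 was used only for the moats and for the proper subsets of $U$ containing $S_R$. There are polynomially many moats. Among sets of the second kind, one of least cut capacity is found by one minimum cut computation for each excluded node. Start with $U$ equal to the current node set. Whenever a thick proper subset of either kind has cut capacity less than $q$, replace $U$ by it and recompute the hubs. After at most $|V|$ replacements, the proof of Lemma 3 applies to $U$.

All other steps are polynomial: the contractions, the partitions in Lemmas 1 and 2, the forest of (F4), and the minimum cost flows and potentials. Each choice of a radius is a choice among at most $|V|$ distinct balls or level sets. The distances are sums of original weights along paths, so their encoding lengths remain polynomial.

The analysis uses (6), through (17) and (8), on only polynomially many computable sets:

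- the sets in the cut packing of (F4);
- a minimum cut in the application of (F3);
- the sets arising in Lemmas 2 and 3(c), in (16), and in Claim 2, together with the contracted sets.

For the last group, only polynomially many thresholds $\theta$ need to be considered, since the sets and the values $\lambda_U$ change only at the values $\phi_v$ and $\phi(U)\pm R_U$. Test (6) on each of these sets or its complement, whichever has positive demand. A failed test yields a violated inequality (5). If all tests succeed, the constructed solution costs at most $\gamma Z$.

Use this routine in the ellipsoid method [15], with an additional constraint that the cost is at most $Z'$. In polynomial time, it returns a solution of cost at most $\gamma Z'$ or proves $Z_1>Z'$. First try $Z'=0$. A positive $Z_1$ has polynomial encoding length, so we can then start below it and double $Z'$ polynomially many times. The first solution found costs at most $2\gamma Z_1$. □

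## 6 Lower bound on the integrality gap

In this section, we show that no further study of cutset polyhedra can improve the order of the bound in Theorem 3(b).

**Theorem 5** *For infinitely many $k$, there is an undirected instance with one source, modules $(C_1,C_2)=(k,1)$, proportional costs, no flow costs, and $g=0$, such that $Z^*\ge\Omega(\log k)\,Z_{\rm cut}$.*

*Proof.* There is a constant $c>0$ such that, for every large even $k$, some 3-regular graph on $k$ nodes has $|\delta(U)|\ge c|U|$ whenever $|U|\le k/2$ [5]. Its diameter is $O(\log k)$. Take $k$ to be a square. Let one node be the source, and give every other node demand 1. On each edge, the small module costs 1 and the large module costs $\sqrt k$.

Let $x^0$ send one unit from the source to each sink along a shortest path. Add $1/c$ to the flow on every arc to obtain $x$, and set

$$y_2^e:=2/c,\qquad y_1^e:=2(x^0_{e^+}+x^0_{e^-})/k.$$

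This point is in the LP relaxation, and its cost is $O(k)+O(\sqrt k\log k)=O(k)$. If $d(U)>0$, then $U$ omits the source and $d(U)=|U|$. If $|U|\le k/2$, each edge contributes at least $1/c$ to (6). If $|U|>k/2$, each edge contributes at least its flow into $U$ under $x^0$. Thus (6) holds, and Theorem 1 gives $Z_{\rm cut}=O(k)$.

Consider an integer solution of cost at most $k\log_2k$. It has at most $\sqrt k\log_2k$ large modules. Let $X$ consist of the source and the ends of the edges carrying them, and let $\tau:=\lfloor\frac14\log_2k\rfloor$. At most $3\cdot2^\tau|X|=o(k)$ nodes are within distance $\tau$ of $X$. In a path decomposition of the flow, every path to any other node ends with $\tau$ edges that have only small modules. Each unit of flow on such an edge costs at least 1. Hence $Z^*\ge(1-o(1))k\tau$. □

## 7 Bidirected MMND, directed MMND, and pre-installed capacities

**Corollary 1** *Theorems 3–5 hold for the bidirected MMND under the same assumptions.*

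*Proof.* The undirected and bidirected models have the same integer optimum, because antiparallel flows can be cancelled. If $(x,y)$ satisfies the bidirected LP relaxation and (5), then $(x,2y)$ satisfies the undirected ones. Finally, the undirected cutset closure is contained in the bidirected one. □

The other two variants behave differently.

**Theorem 6** *Let $m\ge2$ be an integer and $(C_1,C_2)=(m^3,1)$. There are instances with one source, no flow costs, and $Z^*\ge(m/6)Z_{\rm cut}$ for*

*(a) the directed MMND with $g=0$;*

*(b) the undirected MMND with pre-installed capacities.*

*Proof.* (a) Let $k:=m^2$. Take a source $r$, a node $o$ of demand zero, and sinks $v_1,\dots,v_k$ of demand 1. The arcs, the module costs, and a fractional point are as follows.

| Arc | $f_1$ | $f_2$ | $x$ | $y_1$ | $y_2$ |
|---|---|---|---|---|---|
| $ro$ | $k$ | $1$ | $k$ | $1/m$ | $m$ |
| $rv_i$ | $1$ | $1$ | $1$ | $1/m$ | $0$ |
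| $ov_i$, $v_ir$ | $0$ | $0$ | $1$ | $0$ | $1$ |

The point is in the LP relaxation and costs $3m$. A set $U$ with $d(U)=j>0$ omits $r$ and contains $j$ sinks. If $o\notin U$, the arcs $ov_i$ contribute $j$ to (6). If $o\in U$, the arcs $ro$ and $rv_i$ contribute at least $m+j\min\{1,j/m\}\ge j$. By Theorem 1, $(x,2y)$ is in the cutset closure, and $Z_{\rm cut}\le6m$.

In an integer solution, every sink without a module on $rv_i$ requires a unit of flow on $ro$. Whether or not a large module is installed on $ro$, the total cost is at least $k=m^2$.

(b) On each cut, the point $(x,2y)$ from (a) is a convex combination of finitely many mixed integer points. Choose an integer $\Gamma\ge k$ that bounds all flows in all these points.

Form an undirected instance on the same nodes. The edge $ro$ has its previous costs and no pre-installed capacity. Each edge $rv_i$ has pre-installed capacity $\Gamma$ and module costs 1. Each edge $ov_i$ has pre-installed capacity $\Gamma$ and module costs $k$. Increase the demand of $o$ and the supply of $r$ by $k\Gamma$.

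Map directed points to undirected points as follows:

- on $ro$, keep the flow and the modules;
- on $rv_i$, keep the modules of the arc $rv_i$, send $x_{rv_i}+\Gamma-x_{v_ir}/2$ toward $v_i$, and send $x_{v_ir}/2$ toward $r$;
- on $ov_i$, install no modules, send $x_{ov_i}/2$ toward $v_i$, and send $\Gamma-x_{ov_i}/2$ toward $o$.

This map is affine, acts edge by edge, and preserves cost. It adds a net flow of $\Gamma$ along each path $r,v_i,o$. It sends the mixed integer points above to mixed integer points of the corresponding undirected cutset polyhedra. The image of $(x,2y)$ is therefore in the cutset closure, and $Z_{\rm cut}\le6m$.

Suppose an integer solution costs less than $k$. It has no module on any $ov_i$ and no large module on $ro$. Each $v_i$ passes a net flow of at most $\Gamma$ to $o$, and at most $\Gamma-1$ if there is no module on $rv_i$. Each sink of the latter kind thus requires one more small module on $ro$. The total cost is at least $k$, a contradiction. □

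## 8 Concluding remarks

We studied how closely cutset inequalities approximate the single-commodity MMND in the worst case. For undirected and bidirected networks with integer demands, direction-independent flow costs, and no pre-installed capacities, the gap is polylogarithmic in the module sizes and independent of the network. For proportional costs its worst-case order is exactly $\log(2\kappa)$. With directed arcs or pre-installed capacities, it can be polynomial in $\kappa$.

Two questions remain. For arbitrary costs in undirected networks, we have only placed the worst-case gap between $\Omega(\log\kappa)$ and $O(\log^2(2\kappa))$. The extra factor arises from summing (19) over all levels. For directed networks, we do not know whether the exponent $1/3$ in Theorem 6 can be increased.

## References

[1] Atamtürk, A.: On capacitated network design cut-set polyhedra. Mathematical Programming **92**(3), 425–437 (2002)

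[2] Atamtürk, A., Günlük, O.: Multi-commodity multi-facility network design. arXiv:1707.03810 (2017)

[3] Awerbuch, B., Azar, Y.: Buy-at-bulk network design. In: Proceedings of FOCS, 542–547 (1997)

[4] Bienstock, D., Günlük, O.: Capacitated network design—polyhedral structure and computation. INFORMS Journal on Computing **8**(3), 243–259 (1996)

[5] Bollobás, B.: The isoperimetric number of random regular graphs. European Journal of Combinatorics **9**(3), 241–244 (1988)

[6] Carr, R.D., Fleischer, L.K., Leung, V.J., Phillips, C.A.: Strengthening integrality gaps for capacitated network design and covering problems. In: Proceedings of SODA, 106–115 (2000)

[7] Chakrabarty, D., Chekuri, C., Khanna, S., Korula, N.: Approximability of capacitated network design. arXiv:1009.5734 (2010)

[8] Chekuri, C., Khanna, S., Naor, J.: A deterministic algorithm for the cost-distance problem. In: Proceedings of SODA, 232–233 (2001)

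[9] Chopra, S., Gilboa, I., Sastry, S.T.: Source sink flows with capacity installation in batches. Discrete Applied Mathematics **85**(3), 165–192 (1998)

[10] Fakcharoenphol, J., Rao, S., Talwar, K.: A tight bound on approximating arbitrary metrics by tree metrics. Journal of Computer and System Sciences **69**(3), 485–497 (2004)

[11] Garg, N., Vazirani, V.V., Yannakakis, M.: Approximate max-flow min-(multi)cut theorems and their applications. SIAM Journal on Computing **25**(2), 235–251 (1996)

[12] Gholami, I., Hajiaghayi, M.: Nonuniform buy-at-bulk network design: tight approximation and LP integrality gap. arXiv:2611.06894 (2026)

[13] Goel, A., Post, I.: One tree suffices: a simultaneous O(1)-approximation for single-sink buy-at-bulk. arXiv:1004.2291 (2010)

[14] Goemans, M.X., Williamson, D.P.: A general approximation technique for constrained forest problems. SIAM Journal on Computing **24**(2), 296–317 (1995)

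[15] Grötschel, M., Lovász, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer (1988)

[16] Guha, S., Meyerson, A., Munagala, K.: A constant factor approximation for the single sink edge installation problem. SIAM Journal on Computing **38**(6), 2426–2442 (2009)

[17] Hassin, R., Ravi, R., Salman, F.S.: Approximation algorithms for a capacitated network design problem. Algorithmica **38**(3), 417–431 (2004)

[18] Leighton, T., Rao, S.: Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. Journal of the ACM **46**(6), 787–832 (1999)

[19] Luo, H., Kianfar, K.: n-Step cutset inequalities: facets for multi-module capacitated network design problem. Manuscript, Texas A&M University

[20] Magnanti, T.L., Mirchandani, P.: Shortest paths, single origin-destination network design, and associated polyhedra. Networks **23**(2), 103–121 (1993)

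[21] Meyer, R.R.: On the existence of optimal solutions to integer and mixed-integer programming problems. Mathematical Programming **7**, 223–235 (1974)

[22] Meyerson, A., Munagala, K., Plotkin, S.: Cost-distance: two metric network design. SIAM Journal on Computing **38**(4), 1648–1659 (2008)

[23] Raack, C., Koster, A.M.C.A., Orlowski, S., Wessäly, R.: On cut-based inequalities for capacitated network design polyhedra. Networks **57**(2), 141–156 (2011)

[24] Schrijver, A.: Combinatorial Optimization: Polyhedra and Efficiency. Springer (2003)

[25] Talwar, K.: The single-sink buy-at-bulk LP has constant integrality gap. In: Proceedings of IPCO, 475–486 (2002)

[26] Van Roy, T.J., Wolsey, L.A.: Valid inequalities and separation for uncapacitated fixed charge networks. Operations Research Letters **4**(3), 105–112 (1985)

## Appendix

**Proof of Lemma 1.** Let $A'$ be the set of nodes not yet assigned to a part, initially $A$. For $u\in A'$, let $w(u,e)$ be the distance from $u$ to the nearer end of $e$, and define

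$$\psi_u(\tau):=\sum_{e\subset A'}z_e\min\big\{w_e,\max\{0,\tau-w(u,e)\}\big\}.$$

This function is continuous and piecewise linear. Its right derivative at $\tau$ is at least the capacity between $B_{A'}(u,\tau)$ and the rest of $A'$. Also $\psi_u(r(u))\le s\,r(u)$.

Suppose some $u\in A'$ has $\psi_u(r(u)/2)\ge r(u)/4$. Then $\ln\psi_u$ increases by at most $\ln(4s)$ on $[r(u)/2,r(u)]$. So for some $\tau$ in this interval, the set $P:=B_{A'}(u,\tau)$ satisfies

$$r(u)\,z(P,A'\setminus P)\le\Lambda\psi_u(\tau)\le\Lambda\sum_{e\subset A'\text{ with an end in }P}z_e\min\{w_e,\max r\}.$$

Make $P$ a part, add the edges between $P$ and $A'\setminus P$ to $I$, and remove $P$ from $A'$. Repeat while such a node exists. No edge occurs on the right-hand side twice, and $r(v)\le2r(u)$ for $v\in P$. This proves (c). These parts also satisfy (a) and (b).

When the process stops, every $u\in A'$ has $\psi_u(r(u)/2)<r(u)/4$. Hence some ball $P=B_{A'}(u,\tau)$ with $\tau<r(u)/2$ has $c(P):=z(P,A'\setminus P)<1/2$. These balls cover $A'$. The cut function satisfies

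$$c(P\setminus P')+c(P'\setminus P)\le c(P)+c(P').$$

Thus, whenever two members of the cover intersect, their intersection can be deleted from one of them without increasing its value of $c$. This preserves the cover and decreases the total size of its members. After at most $|A|^2$ such operations, the nonempty members form a partition of $A'$. All their edges to earlier parts are in $I$, so they too satisfy (a) and (b). □

**Proof of Lemma 2.** We use induction on $|W|$. For $v\in W$, let $\beta(v)$ be the capacity of the edges from $v$ to nodes outside $W$. If $\beta(W)<s$, the result follows from (8).

Otherwise, let $\rho$ be the least radius for which some ball $B_W(u,\rho)$ has $\beta$-weight at least $s/2$. We have $\rho>0$, because $\beta(v)<Q$ for every $v\in W$. Since $\operatorname{vol}_W(u,2\rho)<2Q\rho$, averaging gives a ball $A=B_W(u,\tau)$ with $\tau\in[\rho,2\rho]$ and

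$$z(A,W\setminus A)\le2Q\le0.02s.$$

Apply Lemma 1 to $A$ with the constant function $r=\rho/2$. Part (c) gives

$$z(I)\le\frac{4\Lambda}{\rho}\operatorname{vol}_W(u,2\rho)\le8\Lambda Q=0.08s.$$

By the choice of $\rho$, each part $P$ has $\beta(P)<s/2$. Therefore $z(\delta(P))<0.6s+1/2<s$, and $|d(P)|\le z(\delta(P))$ by (8). If $d(P)\ne0$, then $z(\delta(P))\ge1$, so the edges in Lemma 1(b) make up less than half of this capacity. Summing over the parts with nonzero demand gives

$$|d(A)|\le2\big(\beta(A)+z(A,W\setminus A)+2z(I)\big)\le2\beta(A)+0.36s.$$

The set $W\setminus A$ is thin and smaller than $W$. By induction,

$$|d(W\setminus A)|\le4\big(\beta(W)-\beta(A)+0.02s\big).$$

Adding the two bounds and using $\beta(A)\ge s/2$, we obtain $|d(W)|\le4\beta(W)=4z(\delta(W))$. □
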